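# Time Reversal of Network-Structured Multivariate Point Processes: Classification, Exact Solutions, and Detectability

Claude

*Autonomous unpublished manuscript*

***Abstract*— A point process network is fitted by regressing present events on past ones. We ask when the same recording, played backward, is again generated exactly by such a network. For Hawkes networks with exponential link we give a complete answer: after the clocks of the nodes are shifted, all kernels must share one finite lag-width, and the incoming filters of the nodes must be a baseline-weighted rearrangement of their reflected outgoing filters. The backward network is then the transpose of the forward one. These networks, which include directed rings, have an explicit stationary law and an exact stability criterion. For linear links only one degenerate family can be run backward, and for strictly log-concave links without transmission delay, reversibility forces rank-one rectangular kernels. In the window-count model of Gao, Zhang, and Zhou, every non-linear shape-function makes the direction of time identifiable. For edges of strength $\varepsilon$, the direction becomes visible at time scale $\varepsilon^{-2}$ when the shape-function is bounded. When it is linear, the scale is $\varepsilon^{-2r}$, and every integer $r\ge2$ occurs.**

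***Index Terms*— Conditional intensity function, Hawkes process, identifiability, network structure, stationary distribution, time reversal.**

## I. Introduction

Directed edges learned from event times are usually read as causal. Gao, Zhang, and Zhou [1] learn such edges from the conditional intensity functions (CIFs)

$$\lambda_i(t)=\mu_i\exp\Big\{\sum_{j\in\mathcal V}\beta_{j,i}\,g(n_j(t))\Big\},\qquad \beta_{i,i}=0,\tag{1}$$

where $\mathcal V=\{1,\dots,V\}$ and $n_j(t)$ counts the events of node $j$ in $[t-\phi,t)$. We write the shape-function $g$ as a non-decreasing function of the count, normalized by $g(0)=0$ and $g(1)=1$.

Their analysis rests on two kinds of intensity discontinuity: an event enters the window, or an event leaves it. Reversing time exchanges the two kinds and turns a path of window counts into another such path. *Does it also turn the model into another such model?* If it does, a recording and its mirror image are both fitted perfectly, and goodness of fit says nothing about which way time runs.

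For linear time series, a backward model is essentially a Gaussian phenomenon [2], [3]. For point processes, two lines of work are relevant.

(a) *Evidence of irreversibility.* Cordi, Challet, and Muni Toke [4] found numerically that linear Hawkes likelihoods barely change under reversal. Kresin et al. [5] proved, through the bispectrum, that univariate linear Hawkes processes are irreversible for certain regularly varying kernels and for non-uniform monotone kernels with a second moment. Their criterion is silent for the uniform kernel.

(b) *Constructions.* Suitable window-count processes have explicit stationary laws, as is known from insensitivity in queues [6] and from neural sampling [7]. The closest work is that of Stewart and Sahani [8]. They build sliding-window processes by scanning a Gibbs point process around a circle, and they identify the stationary law and the reversal of each such process.

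Neither line of work determines which networks admit a backward model. This paper makes the following contributions.

(i) We classify all log-linear Hawkes networks whose reversal is log-linear, allowing signed kernels, delays, and unbounded memory (Theorem 1). The answer contains networks outside the construction of [8], and we solve all of them exactly (Theorem 2).

(ii) We settle the same question for multivariate linear Hawkes processes with arbitrary integrable kernels (Theorem 3). We also characterize reversibility for strictly log-concave links (Theorem 4).

(iii) We answer the question for model (1), and find the exact order of the distance from a reversed recording to the best-fitting model (Theorems 5 and 6).

Section II gives the setup and a reversal criterion. Sections III and IV treat the exponential link and other links. Section V returns to model (1), and Section VI concludes. The Appendix contains the conditions and proofs.

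## II. Time Reversal in Our Setup

### A. Models

A *configuration* $\omega$ is a locally finite set of events $(t,i)\in\mathbb R\times\mathcal V$ with distinct times. Its *reversal* is $\check\omega=\{(-t,i):(t,i)\in\omega\}$. A *model* specifies positive, time-homogeneous CIFs $\lambda_i(t\mid\omega)$ that depend on the events before $t$. We write

$$\Lambda=\sum_i\lambda_i,\qquad \mu_i=\lambda_i(t\mid\varnothing),\qquad \Lambda_0=\sum_i\mu_i .$$

A *stationary version* of the model is a stationary random configuration $\boldsymbol N$ with these CIFs relative to its own history. It is *reversible* if $\check{\boldsymbol N}$ has the same law as $\boldsymbol N$.

Besides (1), we consider the Hawkes models

$$\lambda_i(t\mid\omega)=f_i\big(X_i(t\mid\omega)\big),\qquad X_i(t\mid\omega)=\sum_{(s,j)\in\omega}h_{j,i}(t-s).\tag{2}$$

Kernels vanish on $(-\infty,0]$ and are identified when equal almost everywhere (a.e.). The pair $(j,i)$ is an *edge* if $h_{j,i}\ne0$, and self-edges are allowed. The network is *connected* if it has an edge and is connected when directions are ignored.

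The model is *log-linear* if $f_i(x)=\mu_ie^x$. Its *transpose* has the same baselines, with $h_{j,i}$ and $h_{i,j}$ exchanged. For $g(n)=n$, model (1) is log-linear with $h_{j,i}=\beta_{j,i}\mathrm I_{(0,\phi]}$.

### B. A Reversal Criterion

For finite $\omega$, define

$$G(\omega)=\prod_{(t,i)\in\omega}\lambda_i(t\mid\omega),\qquad W(\omega)=G(\omega)\exp\Big[-\int_{\mathbb R}\{\Lambda(t\mid\omega)-\Lambda_0\}\,\mathrm dt\Big].\tag{3}$$

Densities and null sets refer to Lebesgue measure on the ordered times and counting measure on the labels.

A model has *finite memory* $A$ if the CIFs depend only on the events in $[t-A,t)$ and are bounded when the number of those events is bounded. Started from an empty history, such a process repeats independent *cycles*, a variant of the recurrence cycles of [1]. A cycle consists of an $\mathrm{Exp}(\Lambda_0)$ waiting time $w$ followed by a *burst* $\omega$, which ends when the window is next empty. The burst lasts $D=\operatorname{diam}(\omega)+A$, and we place its first event at time $0$. By the likelihood formula, the cycle has density

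$$p(w,\omega)=W(\omega)\,e^{-\Lambda_0(w+D)}.\tag{4}$$

The model is *stable* if $p$ has mass one and $\mathrm E(D)<\infty$.

*Lemma 1 (Reversal Criterion):* A finite-memory model has a stationary version $\boldsymbol N$ if and only if it is stable, and this version is unique in law. In that case, $\check{\boldsymbol N}$ is the stationary version of a second finite-memory model, marked by primes, if and only if $\Lambda_0'=\Lambda_0$ and

$$W'(\check\omega)=W(\omega)\quad\text{for a.e. finite }\omega.\tag{5}$$

The first assertion is standard regeneration theory (cf. [9], [10]). The second is an analogue of Kolmogorov's cycle criterion [11]. Our main task is to solve (5).

## III. Networks With Exponential Link

### A. Classification

Let $\mathrm{In}_m(t)=(h_{j,m}(t))_{j\in\mathcal V}$ and $\mathrm{Out}_k(t)=(h_{k,j}(t))_{j\in\mathcal V}$ denote the incoming and outgoing filters.

*Definition 1 (Balance):* A log-linear model is *$\phi$-balanced* if its kernels are bounded, vanish outside $(0,\phi]$, and satisfy

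$$\sum_m\mu_m\,\delta_{\mathrm{In}_m}=\sum_k\mu_k\,\delta_{\mathrm{Out}_k(\phi-\cdot)},\tag{6}$$

where $\delta$ is a point mass on vector-valued functions.

Condition A1 below asks that the kernels have a bounded, non-increasing, integrable envelope.

*Theorem 1 (Log-Linear Networks With a Backward Model):* Let $\boldsymbol N$ be a stationary version, with finite mean rates, of a connected log-linear model satisfying A1. The following are equivalent.

(i) $\check{\boldsymbol N}$ is a stationary version of some log-linear model satisfying A1.

(ii) There are $\phi\in(0,\infty)$ and $d_1,\dots,d_V\in\mathbb R$ such that the model with the same baselines and with kernels

$$\widetilde h_{j,i}(t)=h_{j,i}(t-d_i+d_j)\tag{7}$$

is $\phi$-balanced.

In that case the model in (i) is the transpose, and every node has both an incoming and an outgoing edge.

Thus the common finite lag-width, which is a modelling choice in (1), is forced by the existence of a backward model. Acyclic networks and kernels of unbounded support are excluded. The process is reversible exactly when (ii) holds and $h_{j,i}=h_{i,j}$ for all $i,j$. For one node, (ii) says that $h(t)=h(\phi-t)$ for some $\phi$.

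*Example 1 (Self-Matched Nodes):* If $h_{j,i}(t)=h_{i,j}(\phi-t)$ for all $i,j$, then (6) holds term by term. This is the log-linear case of the construction in [8].

*Example 2 (Directed Ring):* Let $\mathcal V=\mathbb Z/V\mathbb Z$ with $V\ge3$ and equal baselines. Let the only non-zero kernels be $h_{m,m+1}=\beta\,\mathrm I_{(0,\phi]}$, with $\beta<0$. Then $\mathrm{In}_m=\mathrm{Out}_{m-2}(\phi-\cdot)$. Played backward, the recording comes exactly from the ring with every arrow turned around.

*Example 3 (Mirror Twins):* Take any bounded $h\le0$ on $(0,\phi]$ and two nodes with equal baselines. Put $h_{1,1}=h_{2,2}=h$ and $h_{1,2}=h_{2,1}=h(\phi-\cdot)$. The process is reversible, although $h$ need have no symmetry.

### B. Exact Solution

Define

$$Z=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}\mu_{i_1}\cdots\mu_{i_n}\int_{0<t_1<\dots<t_n\le\phi}\exp\Big\{\sum_{a<b}h_{i_a,i_b}(t_b-t_a)\Big\}\,\mathrm d\boldsymbol t.\tag{8}$$

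This is the integral of $G$ over all configurations in $(0,\phi]$. Following [1], let $R_1$ be the first time $t\ge\phi$ at which the process, started from an empty history, has no event in $(t-\phi,t]$.

*Theorem 2 (Stationary Law of Balanced Networks):*

(i) A $\phi$-balanced model is stable if and only if $Z<\infty$. Its stationary configuration in $(0,\phi]$ then has density $G/Z$. The mean rates $c_i\in(0,\infty]$ and the mean recurrence time are

$$c_i=\frac{\mu_i}{\phi}\,\frac{\partial\log Z}{\partial\mu_i},\qquad \mathrm E(R_1)=\frac{1-e^{-\Lambda_0\phi}}{\Lambda_0}\,Z,\tag{9}$$

where (8) is differentiated term by term.

(ii) A model related to a balanced one by (7) is stable if and only if the balanced one is. Shifting the events of each node $i$ by $d_i$ maps its stationary version to that of the balanced model.

For Example 1, the density $G/Z$ is contained in [8, Theorem 1]. That construction identifies an expiring event with a new event *at the same node*. It therefore covers neither Example 2 nor, for general $h$, Example 3.

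## IV. Networks With Other Links

A *subcritical linear model* has $f_i(x)=\mu_i+x$ with $\mu_i>0$, and integrable kernels $h_{j,i}\ge0$ whose matrix of integrals has spectral radius below one. Its stationary version is the Poisson cluster process of [12].

*Theorem 3 (Linear Link):* The reversal of a connected subcritical linear Hawkes process is again a subcritical linear Hawkes process if and only if

$$h_{j,i}=c\,\mu_i\,\mathrm I_{(0,\phi]}\quad\text{for all }i,j,$$

for some $c,\phi\in(0,\infty)$. In that case the process is reversible.

The exceptional process is a univariate process whose events are labelled independently at random. For $V=1$, the theorem gives irreversibility without the monotonicity and tail conditions of [5].

Condition A2 requires bounded kernels of compact support and increasing, strictly log-concave links. Softplus, sigmoid, and power links qualify. Condition A3 excludes transmission delays between distinct nodes, and is void when $V=1$.

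*Theorem 4 (Strictly Log-Concave Links):* Assume A2 and A3. A stable connected model (2) is reversible if and only if both of the following hold.

(i) $h_{j,i}=a_jb_i\,\mathrm I_{(0,\phi]}$ for all $i,j$, with some $\phi>0$ and non-zero $a_j,b_i$.

(ii) As functions of the window counts $\boldsymbol n$, the CIFs satisfy

$$\lambda_i(\boldsymbol n)\lambda_j(\boldsymbol n+\boldsymbol e_i)=\lambda_j(\boldsymbol n)\lambda_i(\boldsymbol n+\boldsymbol e_j).\tag{10}$$

Sufficiency is the known balance property [6], [8]. The new part is necessity. In particular, one node with such a link is reversible exactly when its kernel is the rectangular window of (1).

## V. Consequences for the Window-Count Model

### A. Identifiability of the Direction of Time

*Theorem 5 (Reversal of Model (1)):* Suppose that model (1) is stable and has an edge. Its reversal follows a model of the form (1), with any shape-function and lag-width, if and only if $g(n)=n$ for all $n$ and

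$$\sum_m\mu_m\,\delta_{(\beta_{j,m})_j}=\sum_m\mu_m\,\delta_{(\beta_{m,j})_j}.\tag{11}$$

Moreover, a model (1) with $g(n)=n$ that satisfies (11) is stable if and only if all $\beta_{j,i}\le0$.

For the bounded shape-functions assumed in [1], a single edge therefore determines the direction of time. It is noted in [1] that the long-run rates have no available closed form. Formula (9) supplies one for the linear shape-function under (11), where (8) becomes

$$Z=\sum_{n\ge0}\frac{\phi^n}{n!}\sum_{i_1,\dots,i_n}\mu_{i_1}\cdots\mu_{i_n}\exp\Big(\sum_{a<b}\beta_{i_a,i_b}\Big).$$

### B. Detectability of the Direction of Time

Fix $g$, $\phi$, the baselines, and a non-zero matrix $B$ with zero diagonal. Let $p_\varepsilon$ be the cycle density (4) for $\beta_{j,i}=\varepsilon B_{j,i}$ and $A=\phi$. The Hellinger distance $H(\varepsilon)$ from a reversed cycle to the best-fitting model is given by

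$$H(\varepsilon)^2=\inf_{p'}\int\Big\{\sqrt{p_\varepsilon(w,\omega)}-\sqrt{p'(w,\check\omega)}\Big\}^2\,\mathrm dw\,\mathrm d\omega .$$

The infimum is over all stable models (1) with the same $g$ and $\phi$. Define the forms

$$Q_k(\boldsymbol x)=\sum_m\mu_m\big\{(B^\top\boldsymbol x)_m^k-(B\boldsymbol x)_m^k\big\}.$$

*Theorem 6 (Distance to the Best Backward Model):* As $\varepsilon\downarrow0$, the following hold.

(i) If $g$ is bounded, then $H(\varepsilon)\asymp\varepsilon$.

(ii) If $g(n)=n$, all $B_{j,i}\le0$, and (11) fails, then $H(\varepsilon)\asymp\varepsilon^r$ for an integer $r\ge2$. We have $r=2$ if

$$B\operatorname{diag}(\boldsymbol\mu)B^\top\ne B^\top\operatorname{diag}(\boldsymbol\mu)B.$$

We have $r=k$ if $k\ge2$ and $Q_1=\dots=Q_{k-1}=0\ne Q_k$.

(iii) Every integer $r\ge2$ occurs in (ii) for some network.

Cycles are independent and have mean length of order one. By the usual bounds for product measures, no test separates the reversed recording from the model family with $o(H^{-2})$ cycles. A likelihood-ratio test separates it from any given member with $O(H^{-2})$ cycles. With a linear shape-function, the direction of time thus takes at least order $\varepsilon^{-4}$ to detect, far beyond the parametric scale $\varepsilon^{-2}$.

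## VI. Discussion

Model (1) combines a rectangular window with an exponential link. Among the univariate models studied here, reversibility requires at least one of these two ingredients. In networks, the exponential link permits directed graphs that are exact reversals of their transposes, and all of them are exactly solvable.

Some questions remain open. Theorem 4 concerns reversibility only, and it excludes delays between distinct nodes. We do not classify reversals that pass from one family of links to another. Theorem 6 treats a fixed network, and we do not construct a single test against all backward models.

## Appendix: Proofs of Main Results

### A. Notations in the Proof

Write $|\omega|$ for the number of events and $\Delta_aF(x)=F(x+a)-F(x)$. For functions of counts, $\nabla_i$ is the forward difference in coordinate $i$. Put

$$U(\omega)=\sum_{\eta\subseteq\omega}(-1)^{|\omega\setminus\eta|}\log W(\eta).$$

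By Möbius inversion, (5) is equivalent to $U'(\check\omega)=U(\omega)$ a.e.

We use twice that an integrable function with arbitrarily small periods on an interval is a.e. constant. Indeed, its primitive is affine on arbitrarily fine grids.

### B. Conditions

A1. There is a bounded, non-increasing, integrable $\bar h$ on $[0,\infty)$ with $|h_{j,i}|\le\bar h$ for all $i,j$.

A2. The kernels are bounded, have compact support, and take values in $J$, where $J=\mathbb R$ or $J=[0,\infty)$. Each $\ell_i=\log f_i$ is continuously differentiable on $J$, with positive, strictly decreasing derivative.

A3. For $i\ne j$, each non-zero kernel $h_{j,i}$ has a non-zero limit at $0+$.

### C. Proof of Lemma 1

If the model is stable, the stationary regenerative process with cycle density (4) is a stationary version.

Conversely, take any stationary version. The conditional probabilities, given the past, of having no event in $(kA,(k+1)A]$ form a positive stationary sequence. Their sum diverges a.s., so empty windows recur by the conditional Borel–Cantelli lemma. After the first one, the process consists of i.i.d. finite cycles. Their mean length is finite, since otherwise the long-run fraction of empty windows would be zero. Long-run averages then identify the law.

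For two models, use a common $A$. The stationary version alternates independent bursts and gaps of law $A+\mathrm{Exp}(\Lambda_0)$. Its reversal has the same description with reversed bursts. Long-run frequencies determine both the gap law and the burst law. By (4), these match those of the primed model exactly when $\Lambda_0'=\Lambda_0$ and (5) holds for bursts, and such a match makes the primed model stable. Finally, $W$ is multiplicative over the bursts of a configuration. □

### D. Proof of Theorem 1

We first establish two lemmas.

*Lemma A.1 (Unbounded Memory):* Statement (i) of Theorem 1 implies (5).

*Proof:* Let $\xi_L$ consist of the events of $\boldsymbol N$ outside $[-L,L]$. For finite $\omega$ in $[-L,L]$, set

$$\begin{aligned}\log W(\omega\mid\xi_L)={}&\sum_{(t,i)\in\omega}\log\lambda_i(t\mid\omega\cup\xi_L)+\sum_{(t,i)\in\xi_L}X_i(t\mid\omega)\\&-\sum_m\int\lambda_m(t\mid\xi_L)\{e^{X_m(t\mid\omega)}-1\}\,\mathrm dt.\end{aligned}\tag{12}$$

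We have $|X_m(t\mid\omega)|\le|\omega|\,\bar h((t-L)_+)$ and

$$\lambda_m(t\mid\xi_L)\le e^{\bar h(0)|\boldsymbol N\setminus\xi_L|}\lambda_m(t\mid\boldsymbol N).$$

As the mean rates are finite, (12) converges a.s., uniformly over $\omega$ of each fixed size.

Condition on the part of $\xi_L$ before a time $T>L$. By the likelihood formula, the events in $[-L,L]$ have density $c_TW_T$. Here $W_T$ is (12) truncated at $T$, and $c_T$ is the conditional probability of no event in $[-L,L]$. Let $T\to\infty$ and apply martingale convergence to each size separately. The conditional density given $\xi_L$ is then $c\,W(\cdot\mid\xi_L)$, and necessarily $c>0$.

The same argument applies to $\check{\boldsymbol N}$. Both weights equal one at $\omega=\varnothing$. Hence $W(\omega\mid\xi_L)=W'(\check\omega\mid\check\xi_L)$ a.s., for a.e. $\omega$.

Fix $\omega$ in $[-K,K]$ and let $L\to\infty$ through the integers. Consider the contributions of $\xi_L$ to the two sums in (12), and to $X_m(t\mid\xi_L)$ for $-K\le t\le L$. They are bounded by a multiple of $\sum_{(s,j)\in\xi_L}\bar h(|s|-K)$, which tends to zero in mean. The integral over $t>L$ is at most a constant times

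$$\exp\Big\{\sum_{(s,j)\in\boldsymbol N,\ s\le L}\bar h(L-s)\Big\}\int_L^\infty\Lambda(t\mid\boldsymbol N)\,\bar h(t-K)\,\mathrm dt .$$

The first factor is finite and its law does not depend on $L$. The second tends to zero in mean. Thus $W(\omega\mid\xi_L)\to W(\omega)$ in probability, and likewise for the primed model. □

*Lemma A.2 (Matching of Filters):* Two log-linear models satisfying A1 obey (5) if and only if the primed model is the transpose and

$$\sum_{m:\ \mathrm{In}_m\in\mathcal C}\mu_m=\sum_{k:\ \mathrm{Out}_k(-\cdot)\in\mathcal C}\mu_k\tag{13}$$

for every translation class $\mathcal C$ of vector-valued functions.

*Proof:* We adapt the principle that higher autocorrelations determine a function up to translation [13]. Let $u_{j,m}=e^{h_{j,m}}-1$ and

$$M(\omega)=\sum_m\mu_m\int\prod_{(s,j)\in\omega}u_{j,m}(t-s)\,\mathrm dt .$$

Expanding $\prod(1+u)$ in (3) gives

$$U(\omega)+M(\omega)=\begin{cases}\log\mu_i,&\omega=\{(t,i)\},\\ h_{j,i}(t-s),&\omega=\{(s,j),(t,i)\},\ s<t,\\ 0,&|\omega|\ge3.\end{cases}\tag{14}$$

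If the primed model is the transpose and (13) holds, then $M'(\check\omega)=M(\omega)$, and (5) follows from (14).

Conversely, assume (5), so that $M'(\check\omega)=M(\omega)$ a.e. for $|\omega|\ge3$. In $L^2(\mathbb R\times\mathcal V)$, put $v_m(s,j)=u_{j,m}(-s)$ and $v_k'(s,j)=u'_{j,k}(s)$. With $\tau_t$ denoting translation, define

$$\mathcal M=\sum_{m:\,v_m\ne0}\mu_m\int\delta_{\tau_tv_m}\,\mathrm dt,\qquad \mathcal M'=\sum_{k:\,v_k'\ne0}\mu_k'\int\delta_{\tau_tv_k'}\,\mathrm dt .$$

Let $\varphi,\psi$ be bounded with compact support. By Fubini's theorem, $\langle v,\varphi\rangle^4\langle v,\psi\rangle^n$ has the same integral under $\mathcal M$ and $\mathcal M'$ for every $n\ge0$. The measures $\langle v,\varphi\rangle^4\mathcal M(\mathrm dv)$ and $\langle v,\varphi\rangle^4\mathcal M'(\mathrm dv)$ are finite and have bounded support. Their characteristic functionals therefore agree on a dense set, so the measures coincide. Letting $\varphi$ range over a countable dense family gives $\mathcal M=\mathcal M'$.

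Consequently $M'(\check\omega)=M(\omega)$ a.e. also for $|\omega|=1,2$. By (14), the primed model is the transpose.

For $v\ne0$, the map $t\mapsto\tau_tv$ is injective. Evaluating $\mathcal M=\mathcal M'$ on $\{\tau_tv:0\le t\le1\}$ gives (13) for each non-zero class. The zero class follows by subtraction from $\Lambda_0$. □

Now we prove Theorem 1.

*(ii) implies (i).* If the shifted filters satisfy $\widetilde{\mathrm{In}}_m=\widetilde{\mathrm{Out}}_k(\phi-\cdot)$, then $\mathrm{In}_m=\mathrm{Out}_k(\phi+d_k-d_m-\cdot)$. So (13) holds. The memory is finite, and Lemmas A.2 and 1 apply.

*(i) implies (ii).* By Lemmas A.1 and A.2, the backward model is the transpose and (13) holds. Write $m\rhd k$ if, for some $\phi_{m,k}$,

$$h_{j,m}(t)=h_{k,j}(\phi_{m,k}-t)\quad\text{for all }j.\tag{15}$$

By (13), each node has a successor and a predecessor under $\rhd$. By (15), a node $j$ has an outgoing edge if and only if it has an incoming one. By connectedness, every node has both. Thus all filters are non-zero, each $\phi_{m,k}$ is unique, and (15) shows that all kernels have compact support.

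Give the arc $m\rhd k$ the weight $\mu_m\mu_k$ divided by the common value in (13) for its class. The flow into and out of each node $m$ is then $\mu_m$. Hence every arc lies on a cycle, and the components of $\rhd$ are strongly connected.

If $m\rhd m'$ and $j\rhd j'$, two uses of (15) give

$$h_{j,m}(t)=h_{j',m'}(t+\phi_{j,j'}-\phi_{m,m'}).\tag{16}$$

Let $(j,m)$ be an edge. Take any closed $\rhd$-walks from $j$ and from $m$, repeated so that their lengths agree, and iterate (16). A non-zero kernel of compact support has no period, so $\phi_{\cdot,\cdot}$ has the same average along the two walks. By connectedness, all closed walks have one common average $\phi$.

It follows that there are numbers $d_m$ with $\phi_{m,k}=\phi+d_k-d_m$ whenever $m\rhd k$. Normalize them to have maximum zero on each component of $\rhd$. Equations (15) and (16) become

$$\widetilde h_{j,m}(t)=\widetilde h_{k,j}(\phi-t),\qquad \widetilde h_{j,m}=\widetilde h_{j',m'}.\tag{17}$$

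Walk from $m$ to a node $m^*$ with $d_{m^*}=0$. Walk the same number of steps from $j$, reaching $j^*$. Then $\widetilde h_{j,m}(t)=h_{j^*,m^*}(t+d_{j^*})$, which vanishes for $t\le0$ because $d_{j^*}\le0$. By (17), all $\widetilde h$ also vanish for $t>\phi$, and so $\phi>0$. Summing the first identity in (17), as an identity of point masses, against the arc weights gives (6). □

### E. Proof of Theorem 2

*Part (i).* The transpose, run backward in time, has intensities

$$\lambda_k^\dagger(s\mid\omega)=\mu_k\exp\Big\{\sum_{(t,j)\in\omega}h_{k,j}(t-s)\Big\}.$$

Let $\Lambda^\dagger=\sum_k\lambda_k^\dagger$. Regrouping the pair terms of $G$, and using (6), we get

$$G(\omega)=\prod_{(s,k)\in\omega}\lambda_k^\dagger(s\mid\omega),\qquad \Lambda(s+\phi\mid\omega)=\Lambda^\dagger(s\mid\omega)\ \text{ for a.e. }s.\tag{18}$$

For $\eta\ne\varnothing$, let $\nu(\mathrm d\eta)$ be the expected time that a burst spends with window configuration in $\mathrm d\eta$, before it ends or explodes. Place the present at time $\phi$. The burst so far is $\zeta\cup\eta$, where $\zeta$ lies in $(-\infty,0]$ and all gaps are at most $\phi$. Let $\tau$ be its first event time. Integrating over the elapsed time amounts to integrating over $\tau$, so

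$$\Lambda_0\frac{\nu(\mathrm d\eta)}{\mathrm d\eta}=\int G(\zeta\cup\eta)\exp\Big\{-\int_\tau^\phi\Lambda(t\mid\zeta\cup\eta)\,\mathrm dt\Big\}\,\mathrm d\zeta=G(\eta)q(\eta),\tag{19}$$

where, by (18),

$$q(\eta)=\int\prod_{(s,k)\in\zeta}\lambda_k^\dagger(s\mid\zeta\cup\eta)\,\exp\Big\{-\int_{\tau-\phi}^0\Lambda^\dagger(s\mid\zeta\cup\eta)\,\mathrm ds\Big\}\,\mathrm d\zeta .$$

This is the probability that the transpose, run backward from the window $\eta$, finishes its burst after finitely many events. In particular, $q\le1$.

Suppose that the model is stable. By Lemmas A.2 and 1, so is its transpose. Every window configuration has positive occupation density in a burst of the transpose, so $q=1$ a.e. Thus $\mathrm E(D)=(Z-1)/\Lambda_0$, and $Z<\infty$. The window is empty for a mean time $1/\Lambda_0$ per cycle. The renewal-reward theorem gives the density $G/Z$, and hence $c_i$. Finally, $R_1=\min(w,\phi)+D\,\mathrm I(w\le\phi)$, which gives (9).

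Suppose instead that $Z<\infty$. By (19), a burst ends or explodes in finite mean time, so it remains to exclude explosion. Let $Z_n$ be the $n$th term of (8). Consider $n$ events with consecutive gaps $s_1,\dots,s_{n-1}$, and put $s_n=\phi-\sum_{a<n}s_a>0$. Let $\bar G(s_1,\dots,s_n)$ be the sum of $G$ over their labels.

If $t$ is the first event time and $\eta$ consists of the other events, then (18) gives

$$\sum_kG(\eta\cup\{(t,k)\})=G(\eta)\Lambda^\dagger(t\mid\eta)=\sum_mG(\eta\cup\{(t+\phi,m)\}).$$

So $\bar G$ is a.e. invariant under cyclic shifts. Integrating over the simplex,

$$Z_n=\int s_n\bar G=\frac\phi n\int\bar G=\frac\phi n\int_{|\eta|=n-1}G(\eta)\Lambda(\phi\mid\eta)\,\mathrm d\eta .$$

By (19), the expected number of steps of the total window count from $n-1$ to $n$ in a burst is at most $nZ_n/(\phi\Lambda_0)$, for $n\ge2$. An explosion requires such a step for every $n$. Since $\sum_nZ_n<\infty$ implies $\liminf nZ_n=0$, explosion has probability zero.

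*Part (ii).* Subtract a constant so that all $d_i\in[-d,0]$. Construct the original process from an empty history by thinning Poisson measures [14]. Shift the events and the Poisson measure of node $i$ by $d_i$.

With positive probability, the original process has no event in $[0,d]$. On that event, the shifted process has an empty history at time $0$ and solves the thinning equations for $\widetilde h$. These equations are solved uniquely, one event at a time, because $\widetilde h$ vanishes on $(-\infty,0]$.

If the original model is stable, the shifted process does not explode and has a positive long-run fraction of empty windows. The balanced model is therefore stable, and long-run averages identify the stationary versions. The converse follows by exchanging the two models. □

### F. Proof of Theorem 3

Put $\kappa_{j,i}=h_{j,i}/\mu_i$ and $z_j=\mu_j\exp(-\sum_i\int h_{j,i})$. The process is the union of a Poisson collection of finite clusters [12]. By the likelihood formula for one cluster, the intensity measure of this collection has density

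$$\prod_{a=1}^nz_{i_a}\ \prod_{b=2}^n\ \sum_{a<b}\kappa_{i_a,i_b}(t_b-t_a),\qquad t_1<\dots<t_n.\tag{20}$$

This is the Lévy (KLM) measure of an infinitely divisible point process, and it is uniquely determined by the law of the process [15, Sec. 10.2].

Suppose that a primed linear model describes the reversal. The cases $n=1,2$ give $z'=z$ and $\kappa'_{i,j}=\kappa_{j,i}$. For the three events $(0,j),(t,m),(s,i)$, we obtain

$$\kappa_{j,i}(s)\{\kappa_{j,m}(t)-\kappa_{m,i}(s-t)\}=0\quad\text{for a.e. }0<t<s.$$

For an edge $(j,i)$, let $\phi_{j,i}\le\infty$ be the right end of the support of $\kappa_{j,i}$. Compare arbitrarily close values of $s$ near $\phi_{j,i}$ at which $\kappa_{j,i}(s)>0$. This shows that $\kappa_{m,i}$ has arbitrarily small periods on every $(0,s_0)$ with $s_0<\phi_{j,i}$. Hence

$$\kappa_{j,m}\text{ and }\kappa_{m,i}\text{ equal the same constant on }(0,\phi_{j,i}),\text{ for each }m.\tag{21}$$

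Taking $m=i$ and $m=j$ shows that $\kappa_{j,i}=c\,\mathrm I_{(0,\phi_{j,i}]}$, and that $\kappa_{i,i}=\kappa_{j,j}=c$ on that interval. Integrability gives $\phi_{j,i}<\infty$. Applying (21) to the edges $(i,i)$ and $(j,j)$ shows that $\phi_{i,i}=\phi_{j,j}=\phi_{j,i}$ and that $(i,j)$ is an edge. By (21), adjacent nodes have the same neighbors. A connected network is therefore complete, with one common $\kappa$.

Conversely, let $\kappa=c\,\mathrm I_{(0,\phi]}$. The second product in (20) vanishes if some gap exceeds $\phi$. Otherwise it has one factor $cn$ for each step of the total window count from $n\ge1$ to $n+1$. Reversal exchanges these with the equally many steps from $n+1$ to $n$. So (20) is invariant under reversal. □

### G. Proof of Theorem 4

*Sufficiency.* By (10), $\lambda_i(\boldsymbol n)=\Phi(\boldsymbol n+\boldsymbol e_i)/\Phi(\boldsymbol n)$ for some positive $\Phi$. The count path of a finite $\omega$ starts and ends at $\boldsymbol 0$, and reversal exchanges its up-steps and down-steps. Telescoping $\Phi$ along this path gives $G(\omega)=G(\check\omega)$. The integral in (3) is unchanged, so Lemma 1 applies.

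*Necessity.* We have $W(\omega)=W(\check\omega)$ a.e. Pin one event at $0$. By Fubini's theorem, for a.e. position $s$ of a second event, the identity holds for a.e. choice of the remaining events. We use only such $s$. Limits in $s$ are taken locally in measure over the remaining events, using continuity of translation in $L^1$.

*Step 1: the kernels have rank one.* Let $(j,i)$ be an edge with $i\ne j$. Put $\alpha=h_{j,i}(0+)\ne0$ and $\gamma=h_{i,j}(0+)$. For finite $\eta$ in $(-\infty,0)$, compare $\eta\cup\{(0,j),(s,i)\}$ with $\eta\cup\{(0,i),(s,j)\}$. As $s\downarrow0$, the difference of their values of $\log W$ tends to

$$\rho(\eta)=\Delta_\alpha\ell_i\big(X_i(0\mid\eta)\big)-\Delta_\gamma\ell_j\big(X_j(0\mid\eta)\big).$$

In the reversed configurations the pair comes first, and the difference tends to $-\rho(\varnothing)$. So $\rho(\varnothing)=0$, and then $\rho(\eta)=0$ a.e.

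In particular, $\gamma$ has the sign of $\alpha$. Thus $\Delta_\alpha\ell_i$ and $\Delta_\gamma\ell_j$ are strictly monotone in the same direction.

Let $K\subset\mathbb R^2$ be the essential range of $(t,k)\mapsto(h_{k,i}(t),h_{k,j}(t))$. By continuity, every finite sum $(x,y)$ of elements of $K$ satisfies $\Delta_\alpha\ell_i(x)=\Delta_\gamma\ell_j(y)$. Hence every non-zero difference of two such sums has non-zero coordinates of the same sign. Two linearly independent elements of $K$ would generate a lattice, and a lattice meets every open quadrant. So $K$ lies on a line of positive slope through the origin.

By connectedness, $h_{k,i}=b_ih_k$ with all $b_i>0$. Since edges are reciprocal, every $h_k$ is non-zero. These conclusions are trivial when $V=1$. Absorb $b_i$ into $f_i$, so that all nodes share one input $X$, and put $F=\sum_if_i$.

*Step 2: the kernels are symmetric about their midpoint.* Let $\phi$ be the right end of the union of the supports, attained by $h_j$. Choose admissible $s_n\uparrow\phi$ with

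$$|h_j(s_n)|\ge\tfrac12\operatorname*{ess\,sup}_{(s_n,\phi)}|h_j|>0,$$

and pass to a subsequence along which $h_j(s_n)$ converges. For $\omega=\{(0,j),(t,k),(s,j)\}$ with $0<t<s$,

$$U(\omega)=\Delta_{h_j(s)}\Delta_{h_k(s-t)}\ell_j(0)-\int_s^\phi\Delta_{h_j(v)}\Delta_{h_k(v-t)}\Delta_{h_j(v-s)}F(0)\,\mathrm dv .$$

At $s=s_n$, the integral is $O((\phi-s_n)|h_j(s_n)|)$, because $F$ is locally Lipschitz. Reversal replaces $t$ by $s-t$. Put $\psi_n(x)=\int_0^1\ell_j'(x+\theta h_j(s_n))\,\mathrm d\theta$, where the prime denotes the derivative. Dividing $U(\omega)=U(\check\omega)$ by $h_j(s_n)$ gives

$$\psi_n\big(h_k(s_n-t)\big)-\psi_n\big(h_k(t)\big)=O(\phi-s_n).\tag{22}$$

The $\psi_n$ converge locally uniformly to a strictly decreasing function. Thus $h_k(\phi-t)=h_k(t)$ a.e., for every $k$.

*Step 3: the kernels are rectangular.* We now have $X(t\mid\check\omega)=X(\phi-t\mid\omega)$. The integral in (3) is therefore invariant under reversal, and the right side of (22) is exactly zero. Hence

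$$h_k(t)=h_k(s_n-t)=h_k(t+\phi-s_n)\quad\text{for a.e. }t\in(0,s_n).$$

So $h_k$ is constant on $(0,\phi)$, which proves (i). Every pair of nodes is now an edge, and $\rho=0$ is (10). □

### H. Proof of Theorem 5

Regard the CIFs of (1) as functions of the counts. Let $\omega$ have diameter $s$ and labels $i_1,\dots,i_k$ in time order. The alternating sum defining $U$ removes every term that does not involve all events. Hence

$$U(\omega)=\mathrm I(s\le\phi)\,\nabla_{i_1}\cdots\nabla_{i_{k-1}}\log\lambda_{i_k}(\boldsymbol 0)-(\phi-s)_+\nabla_{i_1}\cdots\nabla_{i_k}\Lambda(\boldsymbol 0).\tag{23}$$

Suppose that a backward model exists, and let $\beta_{j,i}\ne0$. Take $k-1$ events of node $j$ followed by one of node $i$. Then (23) has a jump of size $\beta_{j,i}\nabla^{k-1}g(0)$ at $s=\phi$.

For $k\ge3$, the first term of $U'(\check\omega)$ is a mixed difference $\nabla_i\nabla_j^{k-2}$ of an additive function, so it vanishes. Thus $U'(\check\omega)$ is continuous in $s$, and $\nabla^{k-1}g(0)=0$. Newton's formula gives $g(n)=n$.

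For $k=2$, matching the jumps gives $\phi'=\phi$ and $\beta'_{i,j}=\beta_{j,i}$. Exchanging the two models shows that the backward shape-function is also linear. Lemma A.2, which does not need connectedness, now applies. For rectangular kernels, (13) is (11). The converse follows from Lemmas A.2 and 1.

Under (11), the model with $g(n)=n$ is $\phi$-balanced. If all $\beta_{j,i}\le0$, then $Z\le e^{\Lambda_0\phi}$. If $\beta_{j,i}>0$, then $n$ events of $j$ followed by $n$ events of $i$ contribute $(\mu_i\mu_j\phi^2)^ne^{\beta_{j,i}n^2}/(2n)!$ to $Z$, so $Z=\infty$. Theorem 2 completes the proof. □

### I. Proof of Theorem 6

Constants do not depend on small $\varepsilon$ or on the candidate backward model. For a candidate $p'$, let $\delta$ be its Hellinger distance as in Section V-B, and put

$$L=\log\frac{p_\varepsilon(w,\omega)}{p'(w,\check\omega)}=\log\frac{W(\omega)}{W'(\check\omega)}-(\Lambda_0-\Lambda_0')(w+D).$$

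*Lemma A.3 (Two Hellinger Bounds):*

(a) If both models have uniformly bounded CIFs and $|L|\le C\varepsilon^r(1+w+|\omega|)^C$, then $\delta=O(\varepsilon^r)$.

(b) Fix $K\ge2$. If $\delta$ is small enough, then $\Lambda_0-\Lambda_0'=O(\delta)$, and $U-U'=O(\delta)$ on single events. For $2\le k\le K$, both coefficients in (23) differ by $O(\delta)$ from those of $U'(\check\omega)$.

*Proof:* For (a), each event is the last of its burst with conditional probability bounded away from zero. So $w$ and $|\omega|$ have uniformly bounded moments under both models. Now use $(\sqrt a-\sqrt b)^2\le\frac14(a+b)\log^2(a/b)$.

For (b), consider cycles with $w\le3$, $|\omega|\le K$, and diameter below $\phi$. On this set, $p_\varepsilon$ is bounded away from zero. Fix a small $\theta>0$. By Chebyshev's inequality, $L=O(\delta)$ outside an exceptional set of measure $\theta$, once $\delta$ is small. Comparing single-event cycles with $w<1$ and $w>2$ gives $\Lambda_0-\Lambda_0'=O(\delta)$.

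The pairs $(w,\omega)$ for which some non-empty subconfiguration is exceptional have measure $O(\theta)$. For all other pairs, $U(\omega)-U'(\check\omega)=O(\delta)$. If $\theta$ is small, each label sequence of length $k\ge2$ admits such pairs both with $s<\phi/3$ and with $s>2\phi/3$. Since (23) is affine in $s<\phi$, the claim follows. □

*Part (i).* The Poisson model with the same baselines gives $|L|\le C\varepsilon|\omega|$, so $H=O(\varepsilon)$. A bounded $g$ has $\nabla^{k-1}g(0)\ne0$ for some $k\ge3$. Apply Lemma A.3(b) to the label sequence used for Theorem 5. It gives $\varepsilon B_{j,i}\nabla^{k-1}g(0)=O(\delta)$ for every candidate with small $\delta$, which is the lower bound.

*Part (ii).* Consider the candidate with coefficients $\varepsilon B^\top$, total CIF $\Lambda^*$, and baselines $\mu_i^*(\varepsilon)$ solving

$$\log\mu_i^*-\phi\nabla_i\Lambda^*(\boldsymbol 0)=\log\mu_i-\phi\nabla_i\Lambda(\boldsymbol 0).\tag{24}$$

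The implicit function theorem gives an analytic solution with $\boldsymbol\mu^*(0)=\boldsymbol\mu$. Put

$$\Xi_\varepsilon(\boldsymbol n)=(\Lambda-\Lambda^*)(\boldsymbol n)-\sum_in_i\nabla_i(\Lambda-\Lambda^*)(\boldsymbol 0).$$

Let $r$ be the smallest order of vanishing of $\varepsilon\mapsto\Xi_\varepsilon(\boldsymbol n)$ at zero, over all $\boldsymbol n$.

We first evaluate $r$. For $k\ge2$,

$$\nabla_{i_1}\cdots\nabla_{i_k}\Xi_\varepsilon(\boldsymbol 0)=\varepsilon^k\sum_m\mu_m\Big(\prod_aB_{i_a,m}-\prod_aB_{m,i_a}\Big)+O(\varepsilon^{k+1}).\tag{25}$$

The leading coefficients form the symmetric tensor of $Q_k$. So $r\le k$ whenever $k\ge2$ and $Q_k\ne0$.

Such a $k$ exists. Otherwise, every one-dimensional projection of the two measures in (11) would have equal mass and equal moments of all orders $k\ge2$. These finitely supported projections would coincide, and (11) would hold.

Next, (24) gives $\Xi_\varepsilon(\boldsymbol 0)=\varepsilon\phi Q_1(\boldsymbol\mu)+O(\varepsilon^2)$, and $Q_1(\boldsymbol\mu)=0$. The first differences of $\Xi_\varepsilon$ vanish at $\boldsymbol 0$. With (25) and Newton's formula, this shows $r\ge2$. Hence $r=2$ if $Q_2\ne0$, which is the stated matrix condition.

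If $Q_1=\dots=Q_{k-1}=0$, then the total CIFs of the model and its transpose differ by $\sum_l\varepsilon^lQ_l(\boldsymbol n)/l!=O(\varepsilon^k)$. So $\boldsymbol\mu^*=\boldsymbol\mu+O(\varepsilon^k)$ and $r\ge k$.

For the upper bound, note that the pair terms of $G$ cancel in $L$, and that each event stays in the window for time $\phi$. Thus (24) gives

$$L=-\int_{\text{cycle}}\Xi_\varepsilon(\boldsymbol n(t))\,\mathrm dt .$$

As all $B_{j,i}\le0$, both models have bounded CIFs, and Taylor's theorem gives $|\Xi_\varepsilon(\boldsymbol n)|\le C\varepsilon^r(1+\|\boldsymbol n\|_1)^r$. Since $D\le\phi|\omega|$, Lemma A.3(a) yields $H=O(\varepsilon^r)$.

For the lower bound, fix $\boldsymbol n$ attaining $r$ and take $K\ge\max(2,\|\boldsymbol n\|_1)$. Consider any candidate with small $\delta$. By Lemma A.3(b), its coefficient matrix is $\varepsilon B^\top+O(\delta)$, its baselines $\boldsymbol\mu'$ are bounded, and it satisfies (24) up to $O(\delta)$. Subtracting (24) gives

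$$\|\boldsymbol\mu'-\boldsymbol\mu^*\|\le C\|\log\boldsymbol\mu'-\log\boldsymbol\mu^*\|\le C\varepsilon\|\boldsymbol\mu'-\boldsymbol\mu^*\|+C\delta,$$

so $\boldsymbol\mu'=\boldsymbol\mu^*+O(\delta)$.

By the same lemma, the differences of $\Lambda-\Lambda'$ at $\boldsymbol 0$ of orders $0,2,3,\dots,K$ are $O(\delta)$. The same then holds for $\Lambda-\Lambda^*$. Newton's formula gives $\Xi_\varepsilon(\boldsymbol n)=O(\delta)$, and hence $\delta\ge c\,\varepsilon^r$.

*Part (iii).* A single inhibitory edge gives $r=2$. For $r\ge3$, let $y_0$ maximize $P(y)=\cos y+\sin((r-1)y)$, and put $b(y)=P(y+y_0)-P(y_0)$. Take equal baselines on $\mathbb Z/V\mathbb Z$ with $V>r(r-1)$, and set

$$B_{j,m}=b\big(2\pi(m-j)/V\big).$$

This matrix is non-positive and has zero diagonal.

Expand the leading coefficient in (25) in Fourier series. For $k\le r$, the choice of $V$ rules out aliasing. So $Q_k=0$ exactly when $\prod_{a=1}^k\widehat b(\xi_a)$ is real for all $\xi_a\in\{0,\pm1,\pm(r-1)\}$ with $\sum_a\xi_a=0$. The phases due to $y_0$ cancel in these products.

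If $k<r$, a zero sum contains $r-1$ and $-(r-1)$ equally often, and the product is real. If $k=r$, the frequencies $(r-1,-1,\dots,-1)$ give a non-zero imaginary product. Thus $Q_1=\dots=Q_{r-1}=0\ne Q_r$. □
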